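# One Lemma for the Limits of Learning-Based Signature Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who can surround the invariants of an exploit with look-alike tokens can slow down any algorithm that learns signatures. Venkataraman, Blum and Song quantified this with four mistake bounds: for deterministic algorithms, for randomized algorithms, and for algorithms that tolerate few false positives or few false negatives. They analyze a separate adversary for each bound.

We derive the four bounds from one lemma with a four-sentence proof. Each bound comes from a different way of writing the signature as a string of digits, and the instances depend on neither the algorithm nor the signature. Like the original argument, the lemma gives the last bound with its exponent rounded down. A short induction removes this rounding, and determines the optimal number of false positives up to a factor of two and an additive term.

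## 1 Introduction

A signature generator learns from exploits that its opponent has written. The opponent can therefore pad an exploit with tokens that look essential but are not, and remove them when it suits him. It is natural to ask how many mistakes this strategy forces.

Venkataraman, Blum and Song [12] answered the question for signatures of $n$ attributes, each hidden among $k$ indistinguishable candidates. Their main result, Theorems 4.1–4.4 of [12], has four parts:

- A deterministic algorithm can be forced into $n\log k$ mistakes.
- A randomized algorithm can be forced into half as many, in expectation.
- Making fewer than $t$ false positives costs $(n-t)(k-1)$ false negatives.
- Making fewer than $t$ false negatives costs $k^{n/(t+1)}-1$ false positives.

We show that one observation drives all four. Suppose an unknown digit lies in $\{0,\dots,q-1\}$, and the algorithm is asked in turn whether it equals $1,2,\dots,q-1$. Consider the run in which the digit is $0$. Either the algorithm gets every question wrong, or it answers "no" to some value $v$. In the second case it gives the same answer when the digit really is $v$, and is then wrong.

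Our claim of simplicity concerns the four-part theorem, where we know of no earlier common proof. For the first two parts taken alone, our argument specializes to the shattering argument of Littlestone [7]. That argument is already shorter than the one in [12], and we do not improve on it. The instances for the other two parts are adapted from [1, 12]. What we add is the single lemma that replaces the four analyses, and an induction that proves the fourth bound when $t+1$ does not divide $n$. This case is included in the statement in [12], but the proof there, which uses equal groups, does not reach it.

All proofs are in the appendix, and they use no outside results. We do not treat the separate model with gaps in traffic studied in Section 5 of [12].

## 2 Definitions and Overview

### 2.1 Definitions

Fix $n\ge1$ and $k\ge2$, and let $K=\{0,\dots,k-1\}$. Logarithms are to base 2. There are $nk$ attributes, divided into $n$ *reflecting sets* of size $k$. We number the attributes of each set by $K$.

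The *target*, or true signature, is a conjunction of one attribute from each reflecting set. We write it as a point $s\in K^n$. An *instance* lists the attributes $X_i\subseteq K$ that are present from each set. Its label is $1$ (malicious) if

$$s_i\in X_i\quad\text{for every } i,$$

and $0$ (non-malicious) otherwise. An instance thus asks whether $s$ lies in the *box* $X_1\times\dots\times X_n$. We describe an instance by the condition that it tests, with $X_i=K$ for every coordinate that is not mentioned.

### 2.2 Overview of Learning Framework

We use the mistake-bound model [7]. The algorithm receives an instance, predicts its label, and is told the correct label. A mistake on label $0$ is a *false positive*, and a mistake on label $1$ is a *false negative*.

A deterministic algorithm is any function from the labelled history and the current instance to a prediction. A randomized algorithm also has private coins, and becomes deterministic once they are fixed. Running time and the form of the hypotheses are unrestricted.

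As in [12], the initial training pool carries no information about which of the $k^n$ targets is correct. We regard it as part of the algorithm's initial state.

## 3 Digit Schemes

### 3.1 Motivation & Definitions

We would like instances that examine one digit of the target and ignore the others.

**Definition.** Let $r\ge1$, $q\ge2$ and $y\in\{0,1\}$. An *$(r,q,y)$-scheme* consists of a target $s(d)$ for every $d\in\{0,\dots,q-1\}^r$, and instances $x_{j,v}$ for $1\le j\le r$ and $1\le v\le q-1$, such that

$$s(d)\text{ gives }x_{j,v}\text{ the label }y\iff d_j=v .$$

The adversary presents these instances in $r$ *rounds*. Round $j$ is always $x_{j,1},\dots,x_{j,q-1}$. The algorithm *loses* a round if, during that round, it errs on an instance labelled $y$ or errs on $q-1$ instances labelled $1-y$.

**Lemma 3.1. (Digit Lemma)** *Fix a scheme, a deterministic algorithm, and digits $d_1,\dots,d_{j-1}$. Then some value of $d_j$ makes the algorithm lose round $j$, whatever the later digits are.*

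### 3.2 Finding Digit Schemes

Let $\ell=\lfloor\log k\rfloor$. For $0\le t<n$, let $g=\lfloor n/(t+1)\rfloor$. We use three schemes.

| Scheme | A digit is | The instance tests | $r$ | $q$ | $y$ |
|---|---|---|---|---|---|
| Bits | one of the lowest $\ell$ bits of some $s_i$ | "this bit is $1$" | $n\ell$ | $2$ | $1$ |
| Coordinates | a coordinate $s_j$ | "$s_j\ne v$" | $n$ | $k$ | $0$ |
| Groups | one of $t+1$ disjoint groups of $g$ coordinates | "this group spells $v$ in base $k$" | $t+1$ | $k^g$ | $1$ |

Bits and coordinates that belong to no digit are set to $0$, so every digit string defines a target. Each condition in the table restricts the coordinates separately, so it is an instance.

## 4 General Adversarial Model

### 4.1 Learning Model

The adversary picks a target and presents any sequence of instances, labelled truthfully. A *budget* on one kind of mistake is a limit that the algorithm respects for every target and every sequence. We number the theorems as in [12].

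### 4.2 Results

The Bits scheme bounds the total number of mistakes.

**Theorem 4.1. (Deterministic Algorithms)** *Every deterministic algorithm can be forced to make at least $n\lfloor\log k\rfloor$ mistakes.*

**Theorem 4.2. (Randomized Algorithms)** *Every randomized algorithm can be forced to make at least $\frac12 n\lfloor\log k\rfloor$ mistakes in expectation. This holds even if the target is drawn uniformly from $K^n$ and the adversary knows the target but nothing about the algorithm.*

In [12] the logarithm is written without a floor, and the proofs halve $k$ exactly until they reach $1$. The statements agree when $k$ is a power of two. For general $k$, both unrounded statements are false, and Theorem 4.1 is false even with $\lfloor n\log k\rfloor$ (Appendix A.6).

The Coordinates and Groups schemes handle one-sided algorithms.

**Theorem 4.3. (Bounded False Positives)** *Let $0\le t\le n$. A deterministic algorithm with a budget of $t$ false positives can be forced to make at least $(n-t)(k-1)$ false negatives.*

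**Theorem 4.4. (Bounded False Negatives)** *Let $0\le t<n$, and consider a deterministic algorithm.*

*(a) With a budget of $t$ false negatives, it can be forced to make at least $k^{\lfloor n/(t+1)\rfloor}-1$ false positives. For $t=0$ this is $k^n-1$.*

*(b) If $t\ge1$ and it always makes fewer than $t$ false negatives, it can be forced to make at least $k^{n/(t+1)}-1$ false positives.*

Part (a) is what the argument of [12] establishes, and it contains (b) when $t+1$ divides $n$. Part (b) is the general statement printed in [12]. It is the only statement here that needs more than Lemma 3.1, and we obtain it from Section 5.

### 4.3 Practical Implications

**Discussion.** The three sequences of Section 3.2 are fixed in advance. The bounds they give therefore hold even for a signature generator that is shown every future instance, without its label, before it starts.

**Comparison to the earlier proofs.** For total mistakes, the proofs in [12] maintain a shrinking set of candidate attributes and then argue that the reflecting sets do not leak information about one another. For false positives, they drop attributes cumulatively over epochs. For false negatives, they distinguish conservative from non-conservative algorithms at $t=1$ and treat larger $t$ by analogy. Here there is no candidate set to maintain, the independence of the rounds is built into the digits, and all $t$ are handled together. The two one-sided bounds use the same argument with opposite values of $y$.

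## 5 Removing the Rounding

### 5.1 Results

Equal groups waste coordinates when $t+1$ does not divide $n$. To avoid this, we look at a minimal box that the algorithm would currently call malicious. Every target outside it yields a false positive. Unless the box is a single point, it splits into two smaller boxes, and every target inside either one yields a false negative. This gives a recurrence of Pascal type.

**Theorem 5.1. (Two Budgets)** *If a deterministic algorithm has budgets of $a$ false negatives and $b$ false positives, then*

$$k^n\le 2^a\binom{a+b+1}{a+1}. \tag{1}$$

The standard counting algorithm for finite classes nearly matches this bound.

**Theorem 5.2. (Near-Optimality)** *Fix $a\ge0$, and let $b_0$ be the least $b\ge0$ satisfying (1). Some deterministic algorithm has budgets of $a$ false negatives and $2b_0+a$ false positives.*

### 5.2 Practical Implications

The authors of [12] remark that their one-sided bounds may be loose for large $t$. For a budget of $a$ false negatives, Theorems 5.1 and 5.2 place the best possible false-positive budget between $b_0$ and $2b_0+a$. Using $\binom{m}{p}\le(em/p)^p$ in (1) gives

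$$b_0\ \ge\ (a+1)\left(\frac{k^{n/(a+1)}}{2e}-1\right).$$

When $k^{n/(a+1)}$ is large, this improves Theorem 4.4(a) by a factor of order at least $a+1$.

## 6 Related Work

The model and the four bounds are due to Venkataraman, Blum and Song [12], who build on Littlestone [7] and Angluin [1]. Littlestone shattered instances defined by binary digits to bound the mistakes needed for sparse disjunctions, and our Bits scheme is the conjunctive form of his construction. The fact that a random label costs half a mistake is standard; Filmus et al. [3] develop it into an exact characterization of randomized mistake bounds. Eliminating candidates one at a time goes back to Angluin, and grouping the reflecting sets is the idea of [12]. Lemma 3.1 is a common form of these arguments. Learning on a sequence known in advance was studied by Ben-David, Kushilevitz and Mansour [2].

We next turn to separate budgets for the two kinds of mistake. Littlestone and Long [8] and Helmbold, Littlestone and Long [6] studied them for general classes, and Raman et al. [9] describe them through unbalanced shattered trees. The binomial counting behind Theorem 5.2 belongs to this line of work, and we claim no novelty for that algorithm. Sayedi, Zadimoghaddam and Blum [10] prove an upper bound of the related form $(a+1)|H|^{1/(a+1)}$ on the number of abstentions needed with $a$ mistakes on a finite class $H$.

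Finally, minimal positive instances are a classical tool for monotone formulas [1, 11]. Refuting a hypothesis with a few examples is the certificate method of Hegedüs [4] and Hellerstein et al. [5]. The proof of Theorem 5.1 applies these ideas to boxes. We are not aware of an earlier statement of inequality (1).

## 7 Conclusion

The four reflecting-set bounds follow from one fact about guessing a digit, applied to bits, to coordinates, and to groups of coordinates. One further induction removes the divisibility condition from the last bound and makes it nearly tight.

## A Proofs for Sections 3 and 4

### A.1 Proof for Lemma 3.1

*Proof.* The labels in the first $j$ rounds depend only on $d_1,\dots,d_j$. Try $d_j=0$, so that all $q-1$ labels in round $j$ are $1-y$; if the algorithm errs on all of them, it loses the round. Otherwise it predicts $1-y$ on some $x_{j,v}$, and we take $d_j=v$ instead. No label before $x_{j,v}$ changes, so the prediction is still $1-y$, while the label of $x_{j,v}$ is now $y$. □

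Choosing $d_1,\dots,d_r$ in turn by the lemma, we obtain **a target on which the algorithm loses every round**.

### A.2 Proof for Theorem 4.1

*Proof.* Make the algorithm lose all $n\ell$ rounds of the Bits scheme. Each lost round contains a mistake. □

### A.3 Proof for Theorem 4.2

*Proof.* Use the Bits scheme with uniformly random $d$. Condition on the algorithm's coins and on $d_1,\dots,d_{j-1}$. By Lemma 3.1, one of the two values of $d_j$ causes a mistake in round $j$. The expected number of mistakes is therefore at least $n\ell/2$, and by averaging some fixed target achieves this bound. If $k=2^\ell$, the random target is uniform on $K^n$, and we are done.

For other $k$, suppose that nature draws $s$ uniformly from $K^n$. The adversary draws $u$ uniformly from $\{0,\dots,2^\ell-1\}^n$ and puts $c=s-u \bmod k$. He renumbers attribute $w$ of set $i$ as $w-c_i \bmod k$, so that the target is numbered $u$, and presents the Bits scheme in the new numbering. Since $s$ is uniform, $c$ is independent of $u$. The first paragraph therefore applies conditionally on $c$. □

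### A.4 Proof for Theorem 4.3

*Proof.* Make the algorithm lose all $n$ rounds of the Coordinates scheme. Each round contains a false positive or $k-1$ false negatives, and at most $t$ rounds contain a false positive. □

### A.5 Proof for Theorem 4.4(a)

*Proof.* Make the algorithm lose all $t+1$ rounds of the Groups scheme. Each round contains a false negative or $k^g-1$ false positives, and at most $t$ rounds contain a false negative. □

*Remark.* Suppose a randomized algorithm respects its budget with probability one. Since the sequences are fixed and there are finitely many targets, fixing the coins shows that the bounds of Theorems 4.3 and 4.4(a) hold for some target with positive probability. When $t=0$, the second case in the proof of Lemma 3.1 almost surely does not occur. The bounds then hold with probability one for the target $s(0,\dots,0)$.

### A.6 The Logarithm Must Be Rounded

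Take $k=3$ and $n=1$. Predicting with the majority of the consistent targets makes at most $1<\log3$ mistakes. A randomized algorithm can follow a unanimous vote, follow a two-to-one majority with probability $\frac34$, and toss a fair coin on a tie. If the target is in the minority at the first split, the expected cost is $\frac34$. Otherwise it is at most $\frac14+\frac12$. In both cases it is at most $\frac34<\frac12\log3$.

Now take $k=3$ and $n=7$. Predict by majority vote, and discard the wrong voters only after a mistake. A box in $K^7$ has $2187$ points, $1458$ points, or at most $972$ points. So at most $972<2^{10}$ targets survive the first mistake, and each later mistake at least halves their number. The total is at most $10<11=\lfloor7\log3\rfloor$.

## B Proofs for Section 5

### B.1 Proof for Theorem 5.1

*Proof.* Let $N(a,b)$ be the largest size of a set $A\subseteq K^n$ for which some deterministic algorithm makes at most $a$ false negatives and at most $b$ false positives whenever the target is in $A$. It is $0$ if a budget is $-1$. We claim that, for $a,b\ge0$,

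$$N(a,b)\le N(a,b-1)+\max\{1,\ 2N(a-1,b)\}. \tag{2}$$

Take such a set $A$ and such an algorithm, and consider its possible first predictions. If it would call a box $Y$ non-malicious, then presenting $Y$ costs a false negative for every target in $A\cap Y$. From the resulting state it must handle these targets with budgets $a-1$ and $b$, so $|A\cap Y|\le N(a-1,b)$. Likewise, if it would call a box $X$ malicious, then $|A\setminus X|\le N(a,b-1)$.

If it would call $K^n$ non-malicious, (2) follows at once. Otherwise let $X$ be an inclusion-minimal nonempty box that it would call malicious. Either $X$ is a single point, or cutting one of its sides splits it into two smaller nonempty boxes, both called non-malicious. Hence $|A\cap X|\le\max\{1,2N(a-1,b)\}$, which proves (2).

Put $G(a,b)=2^a\binom{a+b+1}{a+1}$. For $a,b\ge0$ we have $G(a,-1)=0$, $G(-1,b)=\frac12$ and $2G(a-1,b)\ge1$. Pascal's rule gives

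$$G(a,b)=G(a,b-1)+2G(a-1,b).$$

By (2) and induction on $a+b$, we get $N(a,b)\le G(a,b)$. Taking $A=K^n$ gives (1). □

### B.2 Proof for Theorem 4.4(b)

*Proof.* Let $b$ be the largest number of false positives that can be forced; if there is no largest, we are done. Theorem 4.1 gives $(t-1)+b\ge n\ge t+1$, so $b\ge2$. Theorem 5.1 with $a=t-1$ gives

$$k^n\le2^{t-1}\binom{b+t}{t}=(b+1)\prod_{i=2}^{t}\Big(2+\frac{2b}{i}\Big).$$

Since $b\ge2$, the factors with $i\ge4$ are at most $b+1$, and those with $i=2,3$ are at most $b+2\le\frac43(b+1)$. Thus

$$k^n\le\tfrac{16}{9}(b+1)^t\le(b+1)^{t+1},$$

and so $b\ge k^{n/(t+1)}-1$. □

### B.3 Proof for Theorem 5.2

*Proof.* Put $P(a,b)=\binom{a+b+2}{a+1}$, so that $P(a,b)=P(a-1,b)+P(a,b-1)$. The algorithm keeps the set $V$ of consistent targets and its remaining budgets $(a,b)$, and maintains $|V|<P(a,b)$. This holds initially, because

$$P(a,2b_0+a)=\prod_{i=1}^{a+1}\frac{2b_0+a+1+i}{i}\ \ge\ 2^{a+1}\binom{a+b_0+1}{a+1}>k^n .$$

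Given a box $X$, the algorithm predicts non-malicious if $|V\cap X|<P(a-1,b)$. Otherwise $|V\setminus X|<P(a,b-1)$, and it predicts malicious. The invariant survives either kind of mistake, and a correct prediction can only shrink $V$. Since $V$ always contains the target and $P(-1,b)=P(a,-1)=1$, neither budget can become negative. □
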